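# Gap Perturbations of Accretive Operators and the Regularization Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the Hausdorff distance in the stability theory of the regularization proximal point algorithm can be replaced by the gap, that is, the least distance between the values of two operators. For $m$-accretive operators with a common domain in a uniformly smooth Banach space, an upper semicontinuous bound on the gap also bounds the Hausdorff distance if and only if a relative boundedness condition holds. This condition is automatic for convex domains, in finite dimension, and after a suitable renorming of any separable uniformly smooth space. It is not automatic in $\ell_p$, $2\le p<\infty$, where the algorithm can converge to a non-solution although the gap is zero.

**AMS Subject Classification:** 47H06; 47J25; 46B20.

**Keywords:** Accretive operators, Hausdorff distance, regularization, stability, norm-one projections.

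## 1 Introduction

Let $A$ be an $m$-accretive operator in a uniformly smooth real Banach space $E$, with $S=A^{-1}(0)\ne\emptyset$. Given $u,x_0\in E$, $t_n\in(0,1)$ and $r_n>0$, the regularization proximal point algorithm is

$$r_nAx_{n+1}+x_{n+1}\ni t_nu+(1-t_n)x_n. \tag{1.1}$$

Xu [14] studied it in Hilbert spaces. Tuyen [13, Theorems 3.1 and 3.4] proved that $x_n\to Q_Su$, where $Q_S$ is the sunny nonexpansive retraction onto $S$, under the following conditions.

**(C)** The normalized duality mapping is weakly sequentially continuous, $t_n\to0$ and $\sum t_n=\infty$. Moreover, either $r_n\to\infty$, or $\inf r_n>0$, $\sum|t_{n+1}-t_n|<\infty$ and $\sum|1-r_n/r_{n+1}|<\infty$.

Tuyen also considered the perturbed algorithm

$$r_nA^nz_{n+1}+z_{n+1}\ni t_nu+(1-t_n)z_n, \tag{1.2}$$

with $m$-accretive operators $A^n$ satisfying $D(A^n)=D(A)$. The limit is unchanged if $\sum r_nh_n<\infty$ and, as in the error model of [1],

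$$\mathcal H(A^nx,Ax)\le g(\|x\|)h_n,\qquad x\in D(A). \tag{1.3}$$

Here $\mathcal H$ is the Hausdorff distance and $g$ is bounded on bounded sets.

Condition (1.3) concerns whole sets of values, whereas evaluating a multivalued operator usually yields one element. Put $\operatorname{gap}(P,Q)=\inf\{\|a-b\|:a\in P,\ b\in Q\}$. Is it enough to know that

$$\operatorname{gap}(A^nx,Ax)\le g(\|x\|)h_n,\qquad x\in D(A)\,? \tag{1.4}$$

The closest earlier results concern monotone operators. In a Hilbert space, a maximal monotone operator is determined by its minimal section (Crandall and Pazy [5], Brézis [4]). Nguyen and Khanh [9] obtained Banach space versions, and their representation formulas were extended in [12]. They also proved that two maximal monotone operators in a reflexive space coincide if their domains have the same nonempty interior and their values meet on a dense subset of the domain. For subdifferentials, Thibault and Zagrodny [11] and Hantoute and Martínez-Legaz [7] related such comparisons to Lipschitz continuity of the difference of the functions. These arguments use the linear duality between $E$ and $E^*$, and do not apply to accretive operators outside Hilbert spaces.

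In this paper we compare (1.3) and (1.4) for $m$-accretive operators with a common domain in a uniformly smooth space.

- For upper semicontinuous $g$, (1.3) is equivalent to (1.4) together with a relative boundedness condition that involves no constants (Theorem 3.1).
- The boundedness condition is automatic unless $E$ has subspaces of arbitrarily large finite dimension that are norm-one complemented in a larger subspace (Theorem 3.3). This covers all smooth finite-dimensional spaces, and a renorming of every separable uniformly smooth space (Proposition 3.5).
- The condition cannot be dropped in $\ell_p$, $2\le p<\infty$ (Theorem 3.6).

Thus the answer in these $\ell_p$ changes under an arbitrarily small change of the norm. Theorem 3.7 gives the consequence for (1.2).

## 2 Preliminaries

Unless stated otherwise, $E$ is uniformly smooth. Then $E$ is reflexive, $E^*$ is uniformly convex, and the normalized duality mapping $j$ is single valued and norm continuous. The derivative of the norm at $x\neq0$ is $\nu(x)=j(x)/\|x\|$.

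An operator $A$ is accretive if $\langle a-a',j(x-x')\rangle\ge0$ whenever $a\in Ax$ and $a'\in Ax'$. It is $m$-accretive if also $I+rA$ is onto for one, and hence for every, $r>0$. Its resolvents $J^A_r=(I+rA)^{-1}$ are then nonexpansive, and $A$ is maximal accretive. Consequently $Ax$ is closed and convex, and

$$x_k\to x,\quad Ax_k\ni a_k\rightharpoonup a\quad\Longrightarrow\quad a\in Ax. \tag{2.1}$$

In particular, $(x,b)\mapsto d(b,Ax)$ is lower semicontinuous on $D(A)\times E$. We write $|Ax|=d(0,Ax)$, and $A^0x$ for the nonempty set of elements of $Ax$ of least norm. The semideviation is $\beta(P,Q)=\sup_{a\in P}d(a,Q)$, so that $\mathcal H(P,Q)=\max\{\beta(P,Q),\beta(Q,P)\}$.

Let $D(A)=D(B)=D$. We call $B$ **$A$-bounded** if $\sup_k|Bx_k|<\infty$ whenever $x_k\to x$ in $D$ and $\sup_k|Ax_k|<\infty$.

Let $\kappa(E)$ be the supremum of $\dim W$ over the finite-dimensional subspaces $W$ for which some $n\ne0$ satisfies

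$$\langle n,j(w)\rangle=0\quad\text{for all }w\in W. \tag{2.2}$$

Condition (2.2) says that $W$ is the range of a contractive projection on $W\oplus\mathbb Rn$ with kernel $\mathbb Rn$.

**Lemma 2.1.** *Let $A$ be $m$-accretive, $x\in D(A)$, $b\in E$ and $\delta=d(b,Ax)$. For $\lambda>0$ put*

$$y_\lambda=J^A_\lambda(x+\lambda b),\qquad a_\lambda=b-\frac{y_\lambda-x}{\lambda}\in Ay_\lambda,\qquad \theta(\lambda)=\frac{\|y_\lambda-x\|}{\lambda}.$$

*Then $\|y_\lambda-y_\mu\|\le|\lambda-\mu|\theta(\mu)$, and $\theta(\lambda)$ increases to $\delta$ as $\lambda\downarrow0$. If $\delta>0$, $B$ is accretive and $b\in Bx$, then*

$$\langle b'-a_\lambda,\nu(y_\lambda-x)\rangle\ge\theta(\lambda)\quad\text{for all }b'\in By_\lambda. \tag{2.3}$$

*Proof.* For $a\in Ax$ we have $x=J^A_\lambda(x+\lambda a)$, so $\theta\le\delta$. The identity $y_\mu=J_\lambda^A(y_\mu+\lambda a_\mu)$ gives $\|y_\lambda-y_\mu\|\le|\lambda-\mu|\,\|b-a_\mu\|$. This is the first assertion, and it implies that $\theta$ is nonincreasing. By (2.1), the weak cluster points of $a_\lambda$ as $\lambda\downarrow0$ lie in $Ax$. Hence $\theta(\lambda)=\|b-a_\lambda\|\to\delta$.

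If $\delta>0$, then $y_\lambda\ne x$. Adding $\langle b'-b,\nu(y_\lambda-x)\rangle\ge0$ and $\langle b-a_\lambda,\nu(y_\lambda-x)\rangle=\theta(\lambda)$ gives (2.3). □

The next lemma plays the role of the chain rule for subdifferentials in [4]. We use the fact that locally Lipschitz maps from $\mathbb R^k$ into a reflexive space are differentiable almost everywhere [2].

**Lemma 2.2.** *Let $A$ be $m$-accretive, $U\subset\mathbb R^k$ open, and $y:U\to D(A)$ locally Lipschitz. For almost every $\xi\in U$,*

$$\langle a-a',j(w)\rangle=0\quad\text{for all }a,a'\in Ay(\xi),\ w\in y'(\xi)\mathbb R^k.$$

*Proof.* First let $k=1$. Let $T$ be the set of points of differentiability at which the assertion fails. For $t\in T$ choose $a_t^\pm\in Ay(t)$ with $\langle a_t^+-a_t^-,j(y'(t))\rangle>0$. The closed span $Y\subset E^*$ of all $j(y(s)-y(t))$ is separable and reflexive, so $Y^*$ is separable.

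Fix $t\in T$. Suppose that points $s_i\in T$, $s_i>t$, satisfied $s_i\to t$ and $a^-_{s_i}|_Y\to a^-_t|_Y$ in $Y^*$. Passing to the limit in

$$\Big\langle a^-_{s_i}-a_t^+,\ j\Big(\frac{y(s_i)-y(t)}{s_i-t}\Big)\Big\rangle\ge0$$

would contradict the choice of $a_t^\pm$. Hence there are a rational $q>t$ and a set $O\ni a_t^-|_Y$ from a fixed countable base of $Y^*$ such that $a_s^-|_Y\notin O$ for all $s\in T\cap(t,q)$. The map $t\mapsto(q,O)$ is injective, so $T$ is countable.

For general $k$, fix $e\in\mathbb Q^k$. The function $(x,f)\mapsto\sup_{a\in Ax}\langle a,f\rangle$ is Borel, because its truncations to $\|a\|\le m$ are upper semicontinuous by (2.1). So the exceptional set for $w=y'(\xi)e$ is measurable. It is null by the case $k=1$ and Fubini's theorem. Continuity of $j$ completes the proof. □

## 3 Main results

In Theorems 3.1 and 3.3, $A$ and $B$ are $m$-accretive with the same domain $D$, the function $\omega:D\to[0,\infty)$ is upper semicontinuous, and

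$$\operatorname{gap}(Ax,Bx)\le\omega(x),\qquad x\in D. \tag{3.1}$$

**Theorem 3.1.** *Let $E$ be uniformly smooth and assume (3.1). Then*

$$\mathcal H(Ax,Bx)\le\omega(x),\qquad x\in D, \tag{3.2}$$

*holds if and only if $B$ is $A$-bounded. If $D$ is convex, (3.2) always holds.*

*Proof.* From (3.2) we get $|Bx|\le|Ax|+\omega(x)$. Since $\omega$ is locally bounded, $B$ is $A$-bounded.

Conversely, suppose that $B$ is $A$-bounded. Let $b\in Bx$ with $\delta=d(b,Ax)>0$, and use the notation of Lemma 2.1. The curve $y_\lambda$ is $\delta$-Lipschitz. The function $\psi(\lambda)=\|y_\lambda-x\|$ satisfies $\psi(\lambda)/\lambda\to\delta$ and, almost everywhere,

$$\psi'(\lambda)=\langle y'_\lambda,\nu(y_\lambda-x)\rangle\le\|y'_\lambda\|\le\delta.$$

Thus there are $\lambda_k\downarrow0$ with $0<\psi'(\lambda_k)\to\delta$ at which Lemma 2.2 holds for both operators.

Put $f_k=\nu(y_{\lambda_k}-x)$ and $\tilde f_k=\nu(y'_{\lambda_k})$. Testing on $y'_{\lambda_k}$ gives $\|f_k+\tilde f_k\|\ge1+\psi'(\lambda_k)/\delta\to2$. By uniform convexity of $E^*$, $\|f_k-\tilde f_k\|\to0$.

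The sequence $a_{\lambda_k}$ is bounded, so there is a bounded sequence $b_k\in By_{\lambda_k}$. The functional $\tilde f_k$ is constant on each of $Ay_{\lambda_k}$ and $By_{\lambda_k}$. Therefore (3.1) gives $\langle b_k-a_{\lambda_k},\tilde f_k\rangle\le\omega(y_{\lambda_k})$. By (2.3),

$$\theta(\lambda_k)\le\omega(y_{\lambda_k})+\|b_k-a_{\lambda_k}\|\,\|f_k-\tilde f_k\|.$$

Hence $\delta\le\omega(x)$. We have proved $\beta(Bx,Ax)\le\omega(x)$ on $D$. This makes $A$ a $B$-bounded operator, and exchanging the operators gives (3.2).

Finally, let $D$ be convex, and take $x,b,\delta$ as above. Put $m=(x+y_\lambda)/2\in D$ and $f=\nu(y_\lambda-x)$. For all $a'\in Am$ and $b'\in Bm$, accretivity gives

$$\theta(\lambda)=\langle b-a_\lambda,f\rangle\le\langle b'-a',f\rangle.$$

Thus $\theta(\lambda)\le\omega(m)$, and again $\delta\le\omega(x)$. Symmetry gives (3.2). □

**Corollary 3.2.** *Let $A,B$ be $m$-accretive with common domain $D$ in a uniformly smooth space. Then*

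$$\sup_{x\in D}\mathcal H(Ax,Bx)=\sup_{x\in D}\beta(Ax,Bx)=\sup_{x\in D}\operatorname{gap}(A^0x,Bx)=\sup_{r>0,\ z\in E}\frac{\|J^A_rz-J^B_rz\|}{r}.$$

*This quantity is either infinite or equal to $\sup_{x\in D}\operatorname{gap}(Ax,Bx)$.*

*Proof.* The first three quantities are in nonincreasing order. If the third is $h<\infty$, then $|Bx|\le|Ax|+h$. Theorem 3.1 with constant $\omega$ now gives their equality and the last assertion.

Let $x=J^A_rz$ and $a=(z-x)/r\in Ax$. For $b\in Bx$ we have $x=J^B_r(z+r(b-a))$, so

$$\|J^A_rz-J^B_rz\|\le r\,\beta(Ax,Bx). \tag{3.3}$$

Conversely, if $b\in Bx$, then $x=J^B_\lambda(x+\lambda b)$. By Lemma 2.1, the fourth quantity bounds $d(b,Ax)$. By symmetry, it bounds the first quantity. □

**Theorem 3.3.** *Let $E$ be uniformly smooth with $\kappa(E)<\infty$. Then (3.1) implies (3.2).*

*Proof.* A *$k$-patch for $(A,B)$* is a locally Lipschitz map $(y,a)$ from an open set $U\subset\mathbb R^k$ into the graph of $A$ such that, on a set $Z$ of positive measure,

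$$\operatorname{rank}y'(\xi)=k,\qquad \delta(\xi):=d(a(\xi),By(\xi))>\omega(y(\xi)).$$

For $k=0$, the set $U=Z$ is a point. If (3.2) fails, there is a $0$-patch for $(A,B)$ or for $(B,A)$. It therefore suffices to show that a $k$-patch for $(A,B)$ forces $\kappa(E)\ge k$ and produces a $(k+1)$-patch for $(B,A)$.

*Step 1: the tangent space.* Shrinking $Z$, assume $\delta\le M$ on $Z$. Choose a density point of $Z$, belonging to $Z$, at which Lemma 2.2 holds for both operators. We may take it to be $0$. Write $y_0,a_0,\delta_0$ for the values there, and put

$$\omega_0=\omega(y_0),\qquad c=(\delta_0-\omega_0)/2>0,\qquad W=y'(0)\mathbb R^k.$$

The set $Ay_0$ is not a singleton, since otherwise $\delta_0\le\omega_0$ by (3.1). The difference of two distinct elements of it satisfies (2.2). Hence $\kappa(E)\ge k$.

For $b\in By_0$ and $v\in W\setminus\{0\}$, Lemma 2.2 and (3.1) give $\langle a_0-b,\nu(v)\rangle\le\omega_0$. Thus

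$$\|a_0-b-v\|\ge\max\{\|v\|-\omega_0,\ \delta_0-\|v\|\}\ge c.$$

The bound $c$ also holds for $v=0$. By separation, some $\varphi\in E^*$ vanishes on $W$ and satisfies $\varphi\ge c$ on $a_0-By_0$. Choose also a bounded linear map $\Pi:E\to\mathbb R^k$ such that $\Pi y'(0)$ is the identity.

*Step 2: the new map.* Put $w(\xi,0)=y(\xi)$ and, for $\mu>0$,

$$w(\xi,\mu)=J^B_\mu\big(y(\xi)+\mu a(\xi)\big),\qquad b(\xi,\mu)=a(\xi)-\frac{w(\xi,\mu)-y(\xi)}{\mu}\in Bw(\xi,\mu).$$

By nonexpansiveness and Lemma 2.1, $w$ is continuous for $\mu\ge0$, and $(w,b)$ is locally Lipschitz for $\mu>0$.

The quotient $\theta(\xi,\mu)=\|w(\xi,\mu)-y(\xi)\|/\mu$ is continuous and nonincreasing in $\mu$, and $\theta(0,\mu)\to\omega_0+2c$ as $\mu\downarrow0$. So $\theta>\omega_0+c>\omega(w)$ for all $(\xi,\mu)$ near $(0,0)$ with $\mu>0$. By (2.3), with the operators exchanged,

$$d(b,Aw)\ge\theta>\omega(w) \tag{3.4}$$

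at all such points.

*Step 3: the rank.* Fix $\varepsilon>0$ with $\varepsilon M\|\Pi\|<1/4$, using the maximum norm on $\mathbb R^k$. Let $Q_r=[-r,r]^k\times[0,\varepsilon r]$. As $r\to0$, every $\xi\in[-r,r]^k$ is within $o(r)$ of $Z$. Hence, uniformly on $Q_r$,

$$\|w(\xi,\mu)-y(\xi)\|\le M\mu+o(r).$$

Consider $G=(\Pi(w-y_0),\varphi(w-y_0)):Q_r\to\mathbb R^{k+1}$. For small $r$ it has the following boundary behaviour.

- On the face $\xi_i=\pm r$, we have $\pm G_i\ge r/2$.
- On the face $\mu=0$, we have $G_{k+1}=o(r)$.
- On the face $\mu=\varepsilon r$, we have $G_{k+1}=\varepsilon r\,\varphi(a-b)+o(r)\ge\varepsilon rc-o(r)$.

For the last inequality, note that $b$ is bounded on these faces, and its weak cluster points as $r\to0$ lie in $By_0$ by (2.1).

By the Poincaré–Miranda theorem, $G(\operatorname{int}Q_r)$ contains the box $(-r/2,r/2)^k\times(\varepsilon rc/4,\varepsilon rc/2)$. By the area formula, $\det G'\ne0$ on a set of positive measure. Thus $w'$ has rank $k+1$ on such a set. Together with (3.4), this shows that $(w,b)$ on $\operatorname{int}Q_r$ is a $(k+1)$-patch for $(B,A)$. □

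**Corollary 3.4.** *In a finite-dimensional normed space, (3.1) implies (3.2) for all such $A,B,\omega$ if and only if the norm is smooth.*

*Proof.* A smooth finite-dimensional space is uniformly smooth and has finite $\kappa$. Conversely, let a unit vector $e$ have distinct norming functionals $f_1,f_2$. Define $A_ix=\ker f_i$ for $x\in\mathbb Re$. Each $A_i$ is $m$-accretive, with resolvent $z\mapsto f_i(z)e$. Their values all contain $0$, but $A_1x\ne A_2x$. □

Theorem 3.3 also applies in infinite dimension. The following construction uses power series as in Klee's overcomplete sequences [8]. Finite-dimensional norms with few contractive projections were studied in [3].

**Proposition 3.5.** *Let $E$ be separable, with modulus of smoothness $\rho_E(\tau)\le C\tau^q$ for some $1<q\le2$. For every $\varepsilon>0$ there is a uniformly smooth norm $N$ with*

$$\|x\|\le N(x)\le(1+4\varepsilon)^{1/2}\|x\|,\qquad \kappa(E,N)\le1.$$

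*If $j$ is weakly sequentially continuous, so is the duality mapping of $N$.*

*Proof.* Choose norm-one functionals $f_0,f_1,\dots$ that separate points. Put $\hat x(t)=\sum_mf_m(x)t^m$ and $t_i=1/(i+1)$ for $i\geq1$. Fix $1<s<q$ and define

$$Kx=(2^{-i}\hat x(t_i))_{i\ge1}\in\ell_s,\qquad N(x)^2=\|x\|^2+\varepsilon\|Kx\|_s^2.$$

The operator $K$ is compact and injective, and $\|K\|\le2$. The space $(E,N)$ is isometric to a subspace of $E\oplus_2\ell_s$, so it is uniformly smooth. Its duality mapping is $j_N=j+\varepsilon K^*j_{\ell_s}K$, which proves the last assertion. Writing $\sigma(t)=|t|^{s-1}\operatorname{sgn}t$, we have for $x\neq0$

$$\langle n,j_N(x)\rangle=\langle n,j(x)\rangle+\varepsilon\|Kx\|_s^{2-s}\sum_i2^{-is}\,\hat n(t_i)\,\sigma(\hat x(t_i)). \tag{3.5}$$

Suppose that (3.5) vanishes for $x=w_1-\tau w_2$ and all real $\tau$, where $w_1,w_2$ are independent and $n\ne0$. The quotient $\hat w_1/\hat w_2$ is a nonconstant meromorphic function. On some interval $(0,t^*)$ it is therefore finite and strictly monotone, and $\hat w_2\hat n$ has no zero there.

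Put $\tau_m=\hat w_1(t_m)/\hat w_2(t_m)$ whenever $\hat w_2(t_m)\neq0$. This sequence is eventually strictly monotone. So we can fix $i$ such that $\hat w_2(t_i)\hat n(t_i)\ne0$ and $\tau_i$ is at positive distance from all other $\tau_m$.

Near $\tau_i$, the sum of the terms with index $m\ne i$ in (3.5) is Lipschitz in $\tau$. The factor $\|Kx\|_s^{2-s}$ is positive and Lipschitz. The term $\langle n,j(x)\rangle$ is $(q-1)$-Hölder, by the power type of $\rho_E$ [6, Chapter IV]. It follows that $\sigma(\tau_i-\tau)$ is $(q-1)$-Hölder near $\tau_i$. This is false, since $s<q$. □

By Pisier's theorem [10], every uniformly smooth space has an equivalent norm whose modulus of smoothness is of power type. Hence every separable uniformly smooth space has an equivalent norm to which Theorem 3.3 applies, accretivity being understood in the new norm. For $\ell_p$, $1<p<\infty$, that norm can be arbitrarily close to the usual one. The usual norm behaves differently when $p\ge2$.

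**Theorem 3.6.** *Let $2\le p<\infty$. There are $m$-accretive operators $A,B$ in $\ell_p$ with a common domain $D$ such that:*

*i) $Ax\cap Bx\ne\emptyset$ for every $x\in D$;*

*ii) $A-I$ and $B-I$ are $m$-accretive, and the unique zeros of $A$ and $B$ are different.*

*Proof.* Write $[t]=|t|^{p-2}t$. Scalar functions and products act coordinatewise, so $[x]=\|x\|^{p-2}j(x)$. Let $E_k$ consist of the first $2^k$ coordinates, so that $E_{k+1}=E_k\oplus_pE_k$. Let $x^{(k)}$ be the projection of $x$ onto $E_k$, and let $\mathbf 1$ denote a vector of ones. On $[-1,1]$ put

$$\phi(t)=2t-t^2/2,\qquad \alpha_k=8^{-k}/12,\qquad m_k(t)=(\alpha_k\phi'(t))^{p-1}\in(0,3\alpha_k].$$

We construct compact convex sets $C_k\subset[-1,1]^{2^k}$, closed sets $F_k\subset C_k$, and operators $T_k^0,T_k^1$ in $E_k$ with domain $C_k$, such that:

- **(P1)** Each $2I+T_k^\iota$ is onto, and $\langle a-a',[x-x']\rangle\ge-(1-2^{-k})\|x-x'\|^p$ on the graph of $T_k^\iota$.
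- **(P2)** The values of $T_k^0$ and $T_k^1$ meet at every point of $F_k$. On $C_k\setminus F_k$ the operators differ by a locally Lipschitz single-valued map.

By (P1), $(2I+T_k^\iota)^{-1}$ is nonexpansive. Start with $C_0=[-1,1]$, $F_0=\emptyset$, $T_0^0=N_{C_0}+M$ and $T_0^1=N_{C_0}-M$. Here $N_{C_0}$ is the normal cone and $M$ is a large constant.

*Step 1: passage from $k$ to $k+1$.* Call $T_k^\iota$ the *leader* if $\iota\equiv k\pmod2$, and the *follower* otherwise. Off $F_k$, write the follower as the leader plus $\Theta$. For $(x,s)\in E_{k+1}$ with $x\in C_k$, put $\rho=\alpha_k\phi(x)-s$, and define

$$C_{k+1}=\{(x,s):x\in C_k,\ s\ge-\mathbf1,\ \rho\ge0\},$$
$$F_{k+1}=\{(x,s)\in C_{k+1}:x\in F_k\text{ or }\rho=0\}.$$

On $C_{k+1}$ let

$$V(x,s)=\{(-m_k(x)\lambda,\ \lambda-\lambda'-k\mathbf1):\ \lambda,\lambda'\ge0,\ \lambda\rho=0,\ \lambda'(s+\mathbf1)=0\}.$$

The operator $V$ is accretive. Indeed, if $\rho_i=0$ at $(x,s)$ and $(\bar x,\bar s)\in C_{k+1}$, then concavity gives $s_i-\bar s_i\ge\alpha_k\phi'(x_i)(x_i-\bar x_i)$. Hence $[s_i-\bar s_i]-m_k(x_i)[x_i-\bar x_i]\ge0$. The terms with $\lambda'$ form a normal cone in each coordinate.

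For $x\notin F_k$, let $\Gamma(x)$ be $1+\|\Theta(x)\|$ plus the pointwise Lipschitz constant of $\Theta$ at $x$. This function is locally bounded off $F_k$. Set $1/\Gamma=0$ on $F_k$. For an $\varepsilon\in(0,1/2]$ to be chosen, put

$$\eta(x)=\varepsilon\inf_{y\in C_k}\big(1/\Gamma(y)+\|x-y\|\big).$$

Then $\eta$ is $\varepsilon$-Lipschitz, vanishes exactly on $F_k$, and satisfies $\eta\le\varepsilon/\Gamma\le\varepsilon$. Define

$$\chi=(\mathbf1-\eta^{-6}\rho)_+,\qquad \mu=\eta^{-4}\chi,\qquad \vartheta=\Theta\chi^2,\qquad L(x,s)=(-m_k(x)\mu-\vartheta,\ \mu),$$

with $\chi=\mu=\vartheta=0$ when $x\in F_k$. Set

$$T_{k+1}^\iota(x,s)=(T_k^\iota x\times\{0\})+V(x,s),$$

adding $L(x,s)$ if $T_k^\iota$ is the follower.

If $x\in F_k$, a common value persists. If $x\notin F_k$ and $\rho=0$, then $\vartheta=\Theta$, and the rest of $L$ is absorbed by $V$. So the values meet there too. Off $F_{k+1}$ the difference is $(\Theta,0)+L$, which is locally Lipschitz. This proves (P2).

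*Step 2: the inequality in (P1).* It suffices to show that

$$\langle L(P)-L(P'),[P-P']\rangle\ge-2^{-k-1}\|P-P'\|^p,\qquad P,P'\in C_{k+1}. \tag{3.6}$$

For fixed $x$, $L$ is continuous in $s$. We may therefore assume that all $\rho_i$ are positive at $P$ and $P'$, and hence along the segment joining them. Then $L$ is Lipschitz on this segment, since it vanishes near those of its points with $x\in F_k$.

Parametrize the segment by arclength. We must bound from below, almost everywhere, the sum over $i$ of

$$R_i=\dot\mu_i\big([\dot s_i]-m_k(x_i)[\dot x_i]\big)-\mu_im_k'(x_i)|\dot x_i|^p-\dot\vartheta_i[\dot x_i].$$

Almost everywhere on $\{\chi_i=0\}$ we have $R_i=0$. On $\{\chi_i>0\}$, put $\xi=|\dot x_i|\le1$ and $\zeta=-\dot\rho_i=\dot s_i-\alpha_k\phi'(x_i)\dot x_i$. For some $c>0$ depending only on $p$ and $k$, we have $-m_k'\ge c$ and

$$[\dot s_i]-m_k(x_i)[\dot x_i]=\gamma\zeta,\qquad c\,\xi^{p-2}\le\gamma\le p-1.$$

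Here $\gamma=(p-1)\int_0^1|\alpha_k\phi'(x_i)\dot x_i+t\zeta|^{p-2}dt$.

Since $|\dot\eta|\le\varepsilon$, $\rho_i<\eta^6$ and $\Gamma\le\varepsilon/\eta$, differentiation gives

$$|\eta^{10}\dot\mu_i-\zeta|\le6\varepsilon\eta^5,\qquad |\dot\vartheta_i|\le\varepsilon\chi_i\big(2\eta^{-7}|\zeta|+13\eta^{-2}\big).$$

Consequently,

$$R_i\ge\tfrac c2\eta^{-10}\zeta^2\xi^{p-2}+c\eta^{-4}\chi_i\xi^p-2\varepsilon\chi_i\eta^{-7}|\zeta|\xi^{p-1}-13\varepsilon\chi_i\eta^{-2}\xi^{p-1}-18p\varepsilon^2.$$

Take $\varepsilon\le c/2$. By the arithmetic–geometric mean inequality, the first term and half of the second absorb the third. The other half of the second term, together with the fourth, equals

$$\chi_i\xi^{p-2}\big(\tfrac c2(\eta^{-2}\xi)^2-13\varepsilon\,\eta^{-2}\xi\big)\ge-\frac{169\varepsilon^2}{2c}.$$

Thus $R_i\ge-C\varepsilon^2$, with $C$ depending only on $p$ and $k$. Choosing $\varepsilon$ with $2^kC\varepsilon^2\le2^{-k-1}$ and integrating proves (3.6).

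*Step 3: surjectivity in (P1).* Fix a right-hand side $(v',v'')$ and $x\in C_k$. For the leader, read $\mu=\vartheta=0$ below. The equations for $s$ are

$$2s_i+\mu_i+\lambda_i-\lambda_i'-k=v_i''.$$

Each is a strongly monotone variational inequality on an interval. They determine $s$, $\Lambda=\mu+\lambda$ and $\vartheta$ uniquely. Since $\Lambda_i=0$ when $s_i=-1$, the vectors $\Lambda$ and $\lambda'$ are bounded independently of $x$. Moreover,

$$|\vartheta_i|\le\eta^3\Lambda_i,\qquad \Lambda_i\rho_i\le\eta^6\Lambda_i.$$

A limit of solutions is again a solution. This is clear off $F_k$, and at points of $F_k$ it follows from these two bounds. Hence $\Lambda$ and $\vartheta$ depend continuously on $x$. The remaining equation is

$$x=(2I+T_k^\iota)^{-1}\big(v'+m_k(x)\Lambda+\vartheta\big),$$

which has a solution in $C_k$ by Brouwer's theorem. The induction is complete.

*Step 4: the limit operators.* Let the graph of $T^\iota$ consist of all norm limits in $\ell_p\times\ell_p$ of sequences $(x_k,a_k)$ with $a_k\in T_k^\iota x_k$. By (P1), $T^\iota+I$ is accretive.

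For $y\in C_l$, let $X(y)\in\ell_p$ be the extension of $y$ obtained by taking $\rho=0$ in every passage $k\to k+1$ with $k\ge l$. Let $D$ be the set of all these points. If $x=X(y)$, then $x^{(k)}\in F_k$ for $k>l$.

Suppose that $y\in F_l$, or that $T_l^\iota$ is the leader. Then $L$ does not contribute to the later operators at $x$. For any $a_l\in T_l^\iota y$ and nonnegative $\lambda_k\in E_k$, we obtain recursively

$$a_{k+1}=\big(a_k-m_k(x^{(k)})\lambda_k,\ \lambda_k-k\mathbf1\big)\in T_{k+1}^\iota x^{(k+1)},\qquad k\ge l. \tag{3.7}$$

With $\lambda_k=k\mathbf1$ this sequence converges, because $\sum k2^k\alpha_k<\infty$. Every $x\in D$ has the form $X(y)$ with $y\in F_l$ for some $l$. Starting from a common value at $y$, we get

$$T^0x\cap T^1x\ne\emptyset,\qquad x\in D.$$

Next fix $\iota$ and $v\in\ell_p$. We solve $v\in2x+T^\iota x$ with $x\in D$. Choose $l\ge2\|v\|+6$ such that $T_l^\iota$ is the leader. Let $y\in C_l$ and $x=X(y)$. For a bounded sequence $t=(t_l,t_{l+1},\dots)$ of blocks $t_k\in E_k$, occupying the coordinates beyond $2^l$, put

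$$G(t)=\sum_{k\ge l}m_k(x^{(k)})(t_k+k\mathbf1).$$

The $k$th summand is placed in the first $2^k$ coordinates, and the series converges in $\ell_p$. In the supremum norm, $G$ is $\frac12$-Lipschitz and $\|G(0)\|_\infty\le1$.

Hence exactly one $t$ agrees with $v-2x+G(t)$ beyond coordinate $2^l$. It depends continuously on $y$, and $\|t\|_\infty\le2\|v\|+6\le l$. By Brouwer's theorem, we can choose $y\in C_l$ with

$$y=(2I+T_l^\iota)^{-1}(v+G(t))^{(l)}.$$

Apply (3.7) with $a_l=(v-2x+G(t))^{(l)}$ and $\lambda_k=t_k+k\mathbf1\ge0$. Then

$$a_k=(v-2x+G(t))^{(k)}-\sum_{l\le i<k}m_i(x^{(i)})\lambda_i\longrightarrow v-2x.$$

So $T^\iota+I$ is $m$-accretive. Solutions of $v\in2x+T^\iota x$ are unique, so the domain of $T^\iota$ is exactly $D$.

*Step 5: the operators differ.* We have $M\in T_0^0(-1)$ and $(-M,0)\in T_1^1(1,-\frac12)$, and both operators are leaders. Put $x=X(-1)$ and $x'=X((1,-\frac12))$. Taking $\lambda_k=k\mathbf1$ in (3.7) gives

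$$a=Me_1+b\in T^0x,\qquad a'=-Me_1+b'\in T^1x',$$

where $e_1$ is the first unit vector and $x,x',b,b'$ do not depend on $M$. Thus

$$\langle a-a',[x-x']\rangle=-2^pM+\langle b-b',[x-x']\rangle<-\|x-x'\|^p$$

for large $M$. Since $T^0+I$ is accretive, $T^0\ne T^1$.

Choose $v$ with $(2I+T^0)^{-1}v\ne(2I+T^1)^{-1}v$. The operators $A=T^0+2I-v$ and $B=T^1+2I-v$ have the required properties. □

We now return to the algorithm.

**Theorem 3.7.** *Let $E$ be uniformly smooth. Let $A$ and $A^n$ be $m$-accretive with common domain $D$, and let $S=A^{-1}(0)\ne\emptyset$. Assume (1.4), with $g$ bounded on bounded sets, and one of the following:*

*i) every $A^n$ is $A$-bounded, with no uniformity in $n$;*

*ii) $D$ is convex;*

*iii) $\kappa(E)<\infty$.*

*If $\sum t_n=\infty$ and $\sum r_nh_n<\infty$, then the sequences (1.1) and (1.2) satisfy $\|z_n-x_n\|\to0$. If (C) also holds, then $z_n\to Q_Su$.*

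*Proof.* Replace $g$ by its upper semicontinuous envelope, which is still bounded on bounded sets. Theorem 3.1 or Theorem 3.3 gives (1.3).

For $x^*\in S$ we have $\|x_n-x^*\|\le\max\{\|u-x^*\|,\|x_0-x^*\|\}$. Hence $K=\sup_ng(\|x_n\|)<\infty$. By (3.3) and nonexpansiveness,

$$\|z_{n+1}-x_{n+1}\|\le(1-t_n)\|z_n-x_n\|+Kr_nh_n.$$

Since $\sum t_n=\infty$ and $\sum r_nh_n<\infty$, this implies $\|z_n-x_n\|\to0$; see [13, Lemma 2.4]. The last assertion follows from the convergence of (1.1) under (C). □

*Remark 3.8.* The alternatives i)–iii) cannot simply be omitted. Take $A,B$ from Theorem 3.6 and $A^n=B$. Then (1.4) holds with zero error. If $z^*$ is the zero of $B$, then

$$\|z_{n+1}-z^*\|\le\frac{t_n\|u-z^*\|+\|z_n-z^*\|}{1+r_n}.$$

So $z_n\to z^*\notin A^{-1}(0)$ whenever $t_n\to0$ and $\inf r_n>0$. In contrast, Proposition 3.5 gives norms on $\ell_2$, arbitrarily close to the usual one, that satisfy both iii) and the requirement on the duality mapping in (C).

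*Remark 3.9.* The condition $\kappa(E)<\infty$ has been shown to be sufficient, not necessary. The case of $\ell_p$ with $1<p<2$ is not decided here: Theorem 3.1 applies to it, but Step 2 in the proof of Theorem 3.6 uses $p\ge2$.
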